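# A COUNTABILITY THEOREM FOR CHATTERING IN SUBANALYTIC OPTIMAL CONTROL PROBLEMS WITH STATE AND CONTROL CONSTRAINTS, UNDER A CONVEXITY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies optimal control problems with subanalytic data, a compact control set, and finitely many twice continuously differentiable state constraints. We prove that the optimal trajectory is real analytic outside a closed countable set of times in three cases:

1. strictly feasible convex problems with analytic linear dynamics, whose running cost is a state cost plus a control cost, one of them strictly convex;
2. nonlinear problems with twice continuously differentiable data, whose Hamiltonian has uniform quadratic growth in the control near the extremal;
3. twice continuously differentiable nonlinear plants driven through a chain of integrators, under a strict generalized Legendre-Clebsch condition, with constraints that are convex in the control and in the chain variables and additively separated from the plant variables.

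The depth to which switching and junction times can accumulate is bounded in terms of the numbers of states and state constraints. No order, linear independence or genericity hypothesis is imposed on the constraints. All three results follow from one theorem, whose proof combines a monotonicity property of extremals with the Borsuk-Ulam theorem.

## 1. Introduction

Constraints can make an optimal control very irregular, even when all the data are polynomials. Shooting methods, and much of the theory of state constraints, assume that the solution consists of finitely many smooth arcs (see [Har.1]). The method of centers of Polak, Yang and Mayne [Pol.1] makes no such assumption. It admits any compact convex control set and any finite number of smooth state constraints, and it replaces the latter by an integral barrier. Its subproblems have a curved state cost and no control cost, so they lack even the strengthened Legendre condition. In this paper we ask what structure the solutions of such problems and subproblems have. We show that, under a convexity condition, chattering is confined to a countable set of finite depth.

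We review the earlier results according to the constraints which they allow. For problems with control constraints only, the basic example is Fuller's problem [Ful.1],

$$\min\Big\{\int_0^1 y(t)^2dt \;\Big|\; \ddot y=u,\ |u|\le 1\Big\},\tag{1.1}$$

whose solutions can switch infinitely often. Many related examples are analyzed in [Zel.1], and the differential inclusions arising from single-input linear-quadratic problems are studied in [Iva.1]. For analytic systems which are affine in a scalar control, Sussmann [Sus.1] proved that every reachable point can be reached by a control which is analytic on an open dense set. This does not exclude an exceptional set of positive measure. Boarotto and Sigalotti [Boa.1] obtained a countable exceptional set of finite depth for time-optimal controls of *generic* single-input systems. An extension to generic systems with an even number of controls in a ball is given in [Boa.2]. These results do not allow state constraints.

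With state constraints, finiteness is known in special cases, such as separated continuous linear programs [Pul.1] and Euclidean geodesics around one analytic obstacle [Alb.1]. It fails for a constraint of third order [Rob.1] and for time-optimal chains of integrators [Wan.1]. We know of no published countability theorem which allows curved control sets together with several state constraints whose orders may vary and whose gradients may become dependent.

Our proof starts from an idea used in [Sus.1, Boa.1]: a relation which holds along an accumulating sequence of times can be differentiated. This produces a manifold filled with analytic extremals. The difficulty is to exclude an extremal which leaves this manifold and returns to it on a Cantor set of times. We use the monotonicity of pairs of extremals found by Rockafellar [Roc.1], with a quadratic correction of the kind used in sufficiency theory [Zei.1], to show that the ends of each excursion satisfy a subanalytic inequality. If this inequality had solutions near every point of an open part of the manifold, the Borsuk-Ulam theorem would give two different chains of such solutions with the same ends. Monotonicity forbids this. The way in which we apply the Borsuk-Ulam theorem is modeled on the topological Radon theorem [Baj.1].

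In Section 2 we state our hypotheses and establish the monotonicity property. In Section 3 we prove the countability theorem. In Section 4 we apply it to three classes of problems. Section 5 contains examples, including the subproblems of [Pol.1].

## 2. Extremals and a Monotonicity Property

We consider the problem

$$\mathbf P:\quad \min\ f^0(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt\tag{2.1a}$$

over measurable controls, subject to

$$\dot x=h(t,x,u),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\tag{2.1b}$$

$$g^j(t,x(t))\le0,\quad t\in[0,1],\quad j=1,\dots,r,\tag{2.1c}$$

and to finitely many end-point constraints $f^k(x(1))\le0$, $k\ge1$. The symbol $\nabla$ denotes the gradient with respect to $x$.

We call a set *definable* if it is globally subanalytic [Dri.2], and a map definable if its graph is. Examples are semialgebraic sets, bounded subanalytic sets, and restrictions of real analytic maps to compact boxes.

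**Assumption 2.1.** There is an open set $\Omega\subset\mathbb R\times\mathbb R^n$, containing the graph of the trajectory under study, for which the following hold.

(i) The set $U$ is compact and definable.

(ii) The functions $h,\ell$ and their derivatives with respect to $x$ are continuous on $\Omega\times U$. The $g^j$ are $C^2$ on $\Omega$, and the $f^k$ are $C^1$.

(iii) For every compact box $X\subset\Omega$, the restrictions of $h,\ell$ to $X\times U$ and of the $g^j$ to $X$ are definable. □

Given $\lambda_0\in\{0,1\}$, let

$$H(t,x,u,p)\triangleq\lambda_0\ell(t,x,u)+\langle p,h(t,x,u)\rangle,\qquad U^*(t,x,p)\triangleq\operatorname*{argmin}_{u\in U}H(t,x,u,p).\tag{2.2}$$

An *extremal* on an interval is a quadruple $(x,u,p,\eta)$, with $x$ Lipschitz, $u$ measurable, $p$ of bounded variation and $\eta_1,\dots,\eta_r$ nondecreasing, such that

$$\dot x=h(t,x,u),\quad u\in U^*(t,x,p)\quad\text{a.e.},\tag{2.3a}$$

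$$-dp=\nabla H(t,x,u,p)\,dt+\sum_j\nabla g^j(t,x)\,d\eta_j,\tag{2.3b}$$

$$g^j(t,x)\le0,\qquad g^j(t,x)\,d\eta_j=0,\qquad j=1,\dots,r.\tag{2.3c}$$

We take $p$ and $\eta$ to be right continuous at interior times. An extremal is *analytic* if all four functions are real analytic.

The maximum principle [Vin.1, Chapter 9] states that every solution of $\mathbf P$ is part of an extremal with

$$p(1+)=\lambda_0\nabla f^0(x(1))+\sum_{k\ge1}\nu_k\nabla f^k(x(1)),\qquad \nu_k\ge0,\quad \nu_kf^k(x(1))=0,$$

where $\lambda_0,\nu,d\eta$ are not all zero. Boundary conditions play no role in Sections 2 and 3.

We fix $\lambda_0$ and an extremal $(x^*,u^*,p^*,\eta^*)$ on $[0,1]$. Let $\Gamma$ be the closure of $\{(t,x^*(t),p^*(t))\mid 0<t<1\}$. We define the *excess function*

$$E(t,x,u,p\,;x',u')\triangleq H(t,x',u',p)-H(t,x,u,p)-\langle\nabla H(t,x,u,p),x'-x\rangle.\tag{2.4}$$

The following convexity condition allows nonconvexity in a part $Cx$ of the state, provided that the excess function controls the velocity of that part.

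**Assumption 2.2.** There exist a matrix $C$ and constants $K,\rho>0$ such that $\Omega$ contains the closed $2\rho$-neighborhood of the graph of $x^*$, and the following hold whenever $\operatorname{dist}((t,x,p),\Gamma)<\rho$ and $|x'-x|<\rho$.

(i) The set $\{h(t,x,u)\mid u\in U^*(t,x,p)\}$ is convex.

(ii) For all $u\in U^*(t,x,p)$ and $u'\in U$,

$$E(t,x,u,p\,;x',u')+K|C(x'-x)|^2\ge K^{-1}\big|C\big(h(t,x',u')-h(t,x,u)\big)\big|^2.\tag{2.5a}$$

(iii) For every $j$,

$$g^j(t,x')\ge g^j(t,x)+\langle\nabla g^j(t,x),x'-x\rangle-K|C(x'-x)|^2.\tag{2.5b}$$

□

We will use $C=0$ for convex problems and $C=I$ for Hamiltonians with quadratic growth. Both assumptions are in force for the rest of this section and in Section 3.

**Definition 2.1.** Two extremals $(x,u,p,\eta)$ and $(x',u',p',\eta')$ are *equivalent* on an open interval if $Cx=Cx'$ and $\langle p-p',x-x'\rangle$ is constant there.

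A time in $(0,1)$ is *regular* if, on some open interval containing it, the fixed extremal is equivalent to an analytic extremal $(\bar x,\bar u,\bar p,\bar\eta)$ with $|(\bar x,\bar p)-(x^*,p^*)|<\rho$. We denote by $\Sigma$ the closed set of all other times in $[0,1]$. □

**Lemma 2.1.** Consider two extremals on a common interval, with $(t,x,p)$ and $(t,x',p')$ at distance less than $\rho$ from $\Gamma$, and with $|x-x'|<\rho$. Let

$$E\triangleq E(t,x,u,p\,;x',u'),\qquad E'\triangleq E(t,x',u',p'\,;x,u),\qquad\gamma\triangleq|C(x-x')|.$$

Then

$$-d\langle p-p',x-x'\rangle=(E+E')\,dt+\sum_j\langle\nabla g^j(t,x),x-x'\rangle d\eta_j+\sum_j\langle\nabla g^j(t,x'),x'-x\rangle d\eta'_j.\tag{2.6}$$

The integrand of each $d\eta_j$ and $d\eta_j'$ is at least $-K\gamma^2$ on the support of that measure. If the extremals are equivalent, then $E=E'=0$ a.e., and every term of the two sums vanishes.

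**Proof.** By (2.2) and (2.4),

$$E+E'=\langle\nabla H(t,x,u,p)-\nabla H(t,x',u',p'),x-x'\rangle-\langle p-p',\dot x-\dot x'\rangle.$$

Since $x-x'$ is Lipschitz, (2.6) follows from the product rule and (2.3b). On the support of $d\eta_j$ we have $g^j(t,x)=0\ge g^j(t,x')$, and so (2.5b) gives the stated bound. The same argument applies to $d\eta_j'$.

If the extremals are equivalent, then $\gamma=0$, and $E,E'\ge0$ by (2.5a). Thus (2.6) expresses zero as a sum of nonnegative measures. □

Next we choose coordinates in which only $\eta$ can jump. Let

$$\pi\triangleq p+\sum_j\eta_j\nabla g^j(t,x),\qquad w\triangleq(t,x,\pi),\qquad z\triangleq(w,\eta)\in\mathbb R^D,\qquad D\triangleq2n+r+1.\tag{2.7}$$

We regard $t,x,p$ as functions of $z$. By the product rule, (2.3a,b) are equivalent to $dw=\Phi(z,u)\,dt$ with $u\in U^*(t,x,p)$ a.e., where

$$\Phi(z,u)\triangleq\Big(1,\ h,\ -\nabla H+\sum_j\eta_j\big(\partial_t\nabla g^j+\nabla^2g^j\,h\big)\Big).\tag{2.8}$$

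Let $\mathcal N$ be the open set of $z$ with $\operatorname{dist}((t,x,p),\Gamma)<\rho$. For $z\in\mathcal N$, define

$$F(z)\triangleq\{\Phi(z,u)\mid u\in U^*(t,x,p)\},\qquad\Lambda(z)\triangleq\{\lambda\in\mathbb R^r_+\mid\lambda_jg^j(t,x)=0\ \ \forall j\}.\tag{2.9}$$

**Lemma 2.2.** The map $F$ is upper semicontinuous, and its values are nonempty, compact and convex.

**Proof.** Everything except convexity follows from the continuity of $H$ and $\Phi$ and the compactness of $U$. Let $u,u'\in U^*(t,x,p)$. The left side of (2.5a) is a nonnegative function of $x'$ which vanishes at $x'=x$. Its gradient there is zero, so $\nabla H(t,x,u',p)=\nabla H(t,x,u,p)$. Hence $F(z)$ is an affine image of the set in Assumption 2.2(i). □

Let $G\subset\mathcal N$ be the closure of $\{z^*(t)\mid0<t<1\}$. This compact set consists of one-sided limits of $z^*$, and it has one or two points over each time in $[0,1]$.

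Let $z_0,z_1\in G$ have times $t_0<t_1$. There is an interval $I$ with end points $t_0,t_1$ such that $dz^*(I)=z_1-z_0$. Each end point is included or excluded according to which one-sided limit was chosen. We call the restriction of $z^*$ to $I$ the *arc from $z_0$ to $z_1$*. Since $w^*$ is Lipschitz and each $\eta_j^*$ is monotone, there is a constant $L$ such that

$$|z^*(t\pm)-z_0|\le L|z_1-z_0|,\qquad t\in I.\tag{2.10}$$

**Lemma 2.3.** Let $\hat z\in G$ and $\sigma(z)\triangleq t+\sum_j\eta_j$. For points $z,z'$ with the same time, define

$$Q(z,z')\triangleq-\langle p-p',x-x'\rangle+\kappa\,|C(x-x')|^2,\qquad\kappa\triangleq2K\big(\sigma(z)+\sigma(z')-2\sigma(\hat z)\big).\tag{2.11}$$

There is an open ball $V\subset\mathcal N$ about $\hat z$ with the following properties.

(a) On $V$, the function $Q$ is definable and symmetric, $Q(z,z)=0$, and $|(x,p)-(x',p')|<\rho$.

(b) If the one-sided limits of two extremals lie in $V$ at all times of an interval $I$, then the measure $dQ(z(t),z'(t))$ is nonnegative on $I$. If it is zero on $I$, the extremals are equivalent on the interior of $I$.

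**Proof.** Choose $V$ so small that (a) holds and $|\kappa|\le1$. In the notation of Lemma 2.1, let $e\triangleq\frac12(E+E')+K\gamma^2$. By (2.5a), $e\ge K^{-1}|C(\dot x-\dot x')|^2$. We have

$$d(\kappa\gamma^2)=2K\gamma^2\Big(2\,dt+\sum_jd\eta_j+\sum_jd\eta_j'\Big)+2\kappa\langle C(x-x'),C(\dot x-\dot x')\rangle\,dt,$$

and the last term is at least $-(K\gamma^2+e)\,dt$. We add (2.6). By Lemma 2.1, the resulting terms in $d\eta_j$ and $d\eta'_j$ are nonnegative. Since $E+E'=2e-2K\gamma^2$, we obtain

$$dQ\ge(e+K\gamma^2)\,dt\ge0.\tag{2.12}$$

If $dQ=0$, then $\gamma=0$, and $\langle p-p',x-x'\rangle=-Q$ is constant. □

## 3. A Countability Theorem

For a subset $Y$ of a Euclidean space, let $Y^{(0)}\triangleq Y$, and let $Y^{(k+1)}$ be the set of non-isolated points of $Y^{(k)}$. This operation commutes with restriction to relatively open subsets. We say that $Y$ has *depth at most $k$* if $Y^{(k)}=\emptyset$. Such a set is a union of $k$ discrete sets, and hence it is countable.

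We will use the following facts [Dri.1, Dri.2].

**(D1)** A set described by a first order formula in terms of definable sets is definable. Definable maps do not increase dimension. A definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$, and a definable set of dimension zero is finite.

**(D2)** Every definable family of nonempty sets has a definable selection.

**(D3)** Let $S$ be definable, of dimension $d$, and let finitely many definable subsets of $S$ and definable maps on $S$ be given. Then there is a relatively closed definable set $S_1\subset S$, of dimension less than $d$, such that $S\setminus S_1$ is an analytic submanifold of dimension $d$. Each of its components is contained in or disjoint from each given subset, and on each component the given maps are analytic and of constant rank.

**(D4)** Given finitely many definable subsets of $\mathbb R^{d+1}$ and a definable map on one of them, there is a finite cell decomposition compatible with these subsets, such that the map is continuous on each cell of its domain. The cells above a cell of $\mathbb R^d$ are the graphs of finitely many ordered continuous functions and the bands which these graphs delimit.

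The proof of the theorem rests on two lemmas. The first provides an extremal velocity tangent to a manifold which the fixed extremal visits infinitely often. It applies even when the measures $d\eta_j^*$ are singular. For $J\subset\{1,\dots,r\}$, let $\Pi_J$ be the projection which deletes the coordinates $\eta_j$, $j\in J$, from $z$.

**Lemma 3.1.** Let $M\subset\mathcal N$ be an analytic submanifold on which every $\Pi_J$ has locally constant rank. If $\hat z$ is a non-isolated point of $M\cap G$, then

$$\big(F(\hat z)\times\Lambda(\hat z)\big)\cap T_{\hat z}M\ne\emptyset.\tag{3.1}$$

**Proof.** Suppose that (3.1) fails. Then the compact convex set $F(\hat z)\times\{0\}$ is disjoint from the cone $T_{\hat z}M-(\{0\}\times\Lambda(\hat z))$, which is polyhedral and hence closed. Let $J_0$ be the set of constraints active at $\hat z$. By strict separation, there is a linear functional $\varphi(w,\eta)=\varphi_0(w)+\sum_j\varphi_j\eta_j$ such that

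$$\varphi=0\ \text{ on }T_{\hat z}M,\qquad\varphi_0\ge2\ \text{ on }F(\hat z),\qquad\varphi_j\ge0\ \text{ for }j\in J_0.$$

Let $J\triangleq\{j\in J_0\mid\varphi_j=0\}$, so that $\varphi$ factors through $\Pi_J$. By the constant rank theorem, $\Pi_J$ maps a neighborhood of $\hat z$ in $M$ onto a submanifold whose tangent space at $\Pi_J\hat z$ is $\Pi_JT_{\hat z}M$. Therefore

$$\varphi(z-\hat z)=o\big(|\Pi_J(z-\hat z)|\big)\quad\text{as }z\to\hat z,\ z\in M.\tag{3.2}$$

There are points $z\in M\cap G$ arbitrarily near $\hat z$ with $t\ne\hat t$. Suppose that they can be chosen with $t>\hat t$. The other case is the same, with $\hat z-z$ in place of $z-\hat z$.

By (2.10) and Lemma 2.2, $\varphi_0(\dot w^*)\ge1$ a.e. on the arc from $\hat z$ to $z$, once $z$ is near $\hat z$. The functions $\eta^*_j$ with $j\notin J_0$ are constant near $\hat t$. Since $w^*$ is Lipschitz, there is a $c>0$, independent of $z$, such that

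$$\varphi(z-\hat z)\ge(t-\hat t)+\sum_{j\in J_0\setminus J}\varphi_j(\eta_j-\hat\eta_j)\ge c\,|\Pi_J(z-\hat z)|>0.$$

This contradicts (3.2). □

The second lemma restricts the places at which short excursions from a manifold of extremals can occur.

**Lemma 3.2.** Let $d\ge1$, let $T$ be an open interval, and let $\mathcal A\subset\mathbb R^{d-1}$ be an open box (a point if $d=1$). Let $q:T\times\mathcal A\times\mathcal A\to\mathbb R$ be definable and nondecreasing in its first argument, with

$$q(t,a,c)=q(t,c,a),\qquad q(t,a,a)=0.$$

Write $(t_0,a)\prec(t_1,b)$ if

$$t_0<t_1\quad\text{and}\quad q(t_0,a,c)<q(t_1,b,c)\quad\forall c\in\mathcal A.\tag{3.3}$$

Let $\mathcal B$ be the set of points of $T\times\mathcal A$ every neighborhood of which contains a pair $\omega_0\prec\omega_1$. Then $\mathcal B$ is definable, of dimension less than $d$.

**Proof.** The set $\mathcal B$ is definable by (D1). Suppose that it contains an open box $W$.

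We first choose successors continuously. Let

$$R\triangleq\{(\omega,s)\in W\times(0,\infty)\mid\exists\,\omega'\text{ with }\omega\prec\omega',\ |\omega'-\omega|=s\}.$$

By (D2), there is a definable choice $\omega'=\beta(\omega,s)$ on $R$. Since $W\subset\mathcal B$, the closure of $R$ contains $W\times\{0\}$.

Apply (D4) to $R$, $W\times\{0\}$ and $\beta$, and take an open cell $W_1\subset W$. The cell immediately above $W_1\times\{0\}$ has the form $\{\omega\in W_1,\ 0<s<\theta(\omega)\}$, where $\theta$ is continuous and positive, or is $+\infty$. This cell meets $R$, and so it is contained in $R$. Set $\beta(\omega,0)\triangleq\omega$. Since $|\beta(\omega,s)-\omega|=s$, there are an open box $T_1\times\mathcal A_1\subset W_1$ and a $\delta>0$ such that $\beta$ is continuous on $T_1\times\mathcal A_1\times[0,\delta]$. Let $\alpha$ be the component of $\beta$ in $\mathcal A$.

Next we form chains. Fix $a_0\in\mathcal A_1$ and times $t_1<\dots<t_{d+1}$ in $T_1$. Decrease $\delta$ so that $t_i+\delta<t_{i+1}$ for $i\le d$, and so that the closed ball of radius $d\delta$ about $a_0$ lies in $\mathcal A_1$. For $s\in[0,\delta]^d$, define

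$$a_0(s)\triangleq a_0,\qquad a_i(s)\triangleq\alpha\big(t_i,a_{i-1}(s),s_i\big),\quad i=1,\dots,d.$$

These maps are continuous, and $a_i(s)=a_{i-1}(s)$ when $s_i=0$. By (3.3) and the monotonicity of $q$,

$$q\big(t_i,a_{i-1}(s),c\big)\le q\big(t_{i+1},a_i(s),c\big)\quad\forall c\in\mathcal A,\tag{3.4}$$

with strict inequality when $s_i>0$.

For $s\in\mathbb R^d$, let $s^+$ be its componentwise positive part, and let $s^-\triangleq(-s)^+$. The map $s\mapsto a_d(s^+)$ is continuous from the sphere $\{|s|=\delta\}\subset\mathbb R^d$ into $\mathbb R^{d-1}$. By the Borsuk-Ulam theorem, it takes the same value at two antipodal points. Thus there is an $s\ne0$ with $a_d(s^+)=a_d(s^-)$.

Let $b_i\triangleq a_i(s^+)$ and $c_i\triangleq a_i(s^-)$. If $s_i\ge0$, then $c_i=c_{i-1}$. If $s_i\le0$, then $b_i=b_{i-1}$. In either case, (3.4) and the symmetry of $q$ give

$$q(t_i,b_{i-1},c_{i-1})\le q(t_{i+1},b_i,c_i),$$

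with strict inequality when $s_i\ne0$. Consequently

$$0=q(t_1,a_0,a_0)<q(t_{d+1},b_d,c_d)=0,$$

which is impossible. Hence $\mathcal B$ has empty interior, and (D1) completes the proof. □

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. Then the set $\Sigma$ of non-regular times has depth at most $2^{2n+r+2}-1$. In particular, it is countable.

**Proof.** Let $Z$ be the compact set of points of $G$ whose times belong to $\Sigma$. Let $k_d\triangleq2^{d+1}-1$, so that $k_d=2k_{d-1}+1$. We prove the following statement by induction on $d$.

$(*)_d$ *If $Y\subset Z$ is contained, near each of its points, in a definable set of dimension at most $d$, then $Y^{(k_d)}=\emptyset$.*

For $d=0$ the set $Y$ is discrete. Let $d\ge1$. The statement is local, so we may assume that $Y\subset S$, where $S$ is definable and lies in a small ball in $\mathcal N$ on which the data are definable. We may also assume that $g^j\le0$ on $S$ for all $j$, and that $\dim S=d$.

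By (D3), after removing a set of smaller dimension, $S$ is an analytic manifold on whose components every $\Pi_J$ has constant rank. The set of its points at which (3.1) holds is definable. On that set, (D2) gives definable selections

$$u(z)\in U^*(t,x,p),\qquad\lambda(z)\in\Lambda(z),$$

such that $v(z)\triangleq(\Phi(z,u(z)),\lambda(z))$ is tangent to the manifold.

A second application of (D3) gives a relatively closed definable set $S_1\subset S$, with $\dim S_1<d$, such that each component of the manifold $M\triangleq S\setminus S_1$ falls under one of the following two cases. The components are relatively open in $S$.

*Case I: (3.1) fails at every point of the component.* By Lemma 3.1, the component contains no point of $Y^{(1)}$.

*Case II: (3.1) holds at every point of the component, and $u(\cdot)$, $v(\cdot)$, $p(\cdot)$ are analytic on it.* The time component of $v$ equals one. By (2.8), (2.9) and the inequalities $g^j\le0$ on $S$, the integral curves of $v$ are analytic extremals.

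Let $\hat z\in Y$ belong to this component, and take $Q$ and $V$ from Lemma 2.3. A flow box for $v$ gives an analytic diffeomorphism

$$\zeta:T\times\mathcal A\to\hat M\subset M\cap V$$

onto a neighborhood of $\hat z$ in $M$. Here $\mathcal A\subset\mathbb R^{d-1}$ is an open box, $\zeta(t,a)$ has time $t$, and each $\zeta(\cdot,a)$ is an integral curve. After shrinking $T$ and $\mathcal A$, the map $\zeta$ is analytic near the closure of its domain, and hence it is definable. By Lemma 2.3, the function

$$q(t,a,c)\triangleq Q\big(\zeta(t,a),\zeta(t,c)\big)$$

satisfies the hypotheses of Lemma 3.2. We claim that

$$Y^{(1)}\cap\hat M\subset\zeta(\mathcal B).\tag{3.5}$$

Let $\tilde z\in Y^{(1)}\cap\hat M$. Every neighborhood of $\tilde z$ contains infinitely many points of $Y\cap\hat M$, and at most two of them have the same time. Hence it contains three such points with times $t_0<\tau<t_1$. Write the first and the last as $z_0=\zeta(t_0,a)$ and $z_1=\zeta(t_1,b)$.

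If the neighborhood is small, (2.10) shows that the arc from $z_0$ to $z_1$ stays in $V$. We apply Lemma 2.3(b) to this arc and to $\zeta(\cdot,c)$, and obtain

$$q(t_0,a,c)=Q\big(z_0,\zeta(t_0,c)\big)\le Q\big(z_1,\zeta(t_1,c)\big)=q(t_1,b,c)\quad\forall c\in\mathcal A.$$

If equality held for some $c$, the fixed extremal would be equivalent to $\zeta(\cdot,c)$ on $(t_0,t_1)$. In view of Lemma 2.3(a), $\tau$ would then be regular, whereas $\tau\in\Sigma$. Therefore $(t_0,a)\prec(t_1,b)$, which proves (3.5).

The two cases and Lemma 3.2 show that $Y^{(1)}\cap M$ satisfies the hypothesis of $(*)_{d-1}$. Since $Y\cap M$ is relatively open in $Y$, it follows that $Y^{(1+k_{d-1})}\subset S_1$. Applying $(*)_{d-1}$ to this last set gives $Y^{(1+2k_{d-1})}=\emptyset$. This proves $(*)_d$.

With $Y=Z$ and $d=D$, we conclude that $Z^{(k_D)}=\emptyset$. It remains to show that every time in $\Sigma^{(k)}$ is the time of a point of $Z^{(k)}$. This is true for $k=0$. If it is true for $k$, then a time in $\Sigma^{(k+1)}$ is a limit of distinct times of points of the compact set $Z^{(k)}$, and any accumulation point of these points belongs to $Z^{(k+1)}$. Hence $\Sigma^{(k_D)}=\emptyset$. □

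## 4. Three Special Cases

Throughout this section Assumption 2.1 holds, and $N\triangleq2^{2n+r+2}$. We call a function on $[0,1]$ *countably analytic* if, outside a closed set of depth at most $N$, it agrees a.e. with a real analytic function.

Suppose that $x^*$ is countably analytic. Then $g^j(t,x^*(t))$ is definable on each compact interval which avoids the exceptional set, so its zero set there is a finite union of points and intervals. Hence the *junction times*, which are the boundary points of the sets $\{t\mid g^j(t,x^*(t))=0\}$, can accumulate only on the exceptional set. They form a countable set of depth at most $N+1$.

We call $\mathbf P$ *convex* if

$$h(t,x,u)=A(t)x+B(t)u+b(t),\qquad\ell(t,x,u)=\ell_1(t,x)+\ell_2(t,u),\tag{4.1}$$

where $A,B,b$ are analytic near $[0,1]$, the set $U$ is convex, and the functions $\ell_1(t,\cdot)$, $\ell_2(t,\cdot)$, $g^j(t,\cdot)$ and $f^k$ are convex. We call it *strictly feasible* if some pair $(\hat x,\hat u)$ satisfying (2.1b) satisfies all state and end-point constraints strictly.

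For a solution of a strictly feasible convex problem, the maximum principle gives $\lambda_0=1$. Indeed, if $\lambda_0=0$, then integrating $d\langle p^*,\hat x-x^*\rangle$ and using convexity gives

$$0\le\int_0^1\langle p^*,B(\hat u-u^*)\rangle dt\le\sum_{k\ge1}\nu_kf^k(\hat x(1))+\sum_j\int_{[0,1]}g^j(t,\hat x)\,d\eta_j^*,$$

which forces all the multipliers to vanish.

**Theorem 4.1.** Suppose that $\mathbf P$ is convex.

(a) If $U^*(t,x^*(t),p^*(t))$ is a single point for almost every $t$, then $x^*$ and $u^*$ are countably analytic. This applies to every solution of a strictly feasible problem in which each $\ell_2(t,\cdot)$ is strictly convex.

(b) If $\lambda_0=1$ and each $\ell_1(t,\cdot)$ is strictly convex, then $x^*$ and $Bu^*$ are countably analytic. This applies to every solution of a strictly feasible problem with such a state cost.

(c) Suppose that $m=1$, that $\ell$ is constant, and that $|p^*|$ is bounded away from zero on $(0,1)$. Suppose also that the vectors $B_0\triangleq B$, $B_{i+1}\triangleq\dot B_i-AB_i$ span $\mathbb R^n$ at every time. Then $x^*$ and $u^*$ are countably analytic.

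**Proof.** By (4.1),

$$\begin{aligned}E(t,x,u,p\,;x',u')={}&\lambda_0\big[\ell_1(t,x')-\ell_1(t,x)-\langle\nabla\ell_1(t,x),x'-x\rangle\big]\\&+\big[H(t,x,u',p)-H(t,x,u,p)\big].\end{aligned}\tag{4.2}$$

Both terms are nonnegative when $u\in U^*(t,x,p)$. The sets $U^*$ are convex, and $h$ is affine in $u$. Thus Assumption 2.2 holds with $C=0$ and any small $\rho$.

Consider an interval about a regular time, and let $(\bar x,\bar u,\bar p,\bar\eta)$ be as in Definition 2.1. By Lemma 2.1, both terms of (4.2) vanish a.e. for $(x,u,p)=(x^*,u^*,p^*)$ and $(x',u')=(\bar x,\bar u)$.

(a) The second term gives $u^*=\bar u$ a.e. Then $x^*$ solves a linear equation with analytic coefficients. The result follows from Theorem 3.1.

(b) The first term gives $x^*=\bar x$. Since $Bu^*=\dot x^*-Ax^*-b$, Theorem 3.1 applies again.

(c) Take $\rho<\inf|p^*|$, so that $\bar p$ does not vanish. Let $\Delta\triangleq x^*-\bar x$. Then

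$$\frac d{dt}\langle\bar p,\Delta\rangle=\langle\bar p,B\rangle(u^*-\bar u)-\sum_j\langle\nabla g^j(t,\bar x),\Delta\rangle\,\dot{\bar\eta}_j.$$

The right side consists of $E'$ and the last sum in (2.6), so it vanishes by Lemma 2.1.

Let $c_0\triangleq\bar p$ and $c_{i+1}\triangleq\dot c_i+A^Tc_i$. We have

$$\frac d{dt}\langle c_i,B_k\rangle=\langle c_{i+1},B_k\rangle+\langle c_i,B_{k+1}\rangle.$$

If every $\langle c_i,B\rangle$ vanished identically, then by induction on $k$ so would every $\langle c_i,B_k\rangle$, and the rank condition would give $\bar p=0$. Let $i$ be the first index for which $\langle c_i,B\rangle\not\equiv0$. Differentiating the constant $\langle c_0,\Delta\rangle$ exactly $i+1$ times gives

$$\langle c_i,B\rangle(u^*-\bar u)=-\langle c_{i+1},\Delta\rangle\quad\text{a.e.}$$

Away from the isolated zeros of $\langle c_i,B\rangle$, the function $\Delta$ therefore solves a linear equation with analytic coefficients, and $x^*,u^*$ are analytic. The exceptional times can accumulate only on $\Sigma$, so they have depth at most $N$. □

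The next result requires no convexity of the dynamics, the control set or the state constraints.

**Theorem 4.2.** Suppose that $h$ and $\ell$ are $C^2$ near $\Omega\times U$. Suppose that there is a $c>0$ such that, for all $(t,x,p)$ in a neighborhood of $\Gamma$,

$$H(t,x,u',p)-H(t,x,u,p)\ge c|u'-u|^2\qquad\forall u\in U^*(t,x,p),\ u'\in U.\tag{4.3}$$

Then $x^*$ and $u^*$ are countably analytic.

**Proof.** Let $C=I$. By (4.3), each $U^*(t,x,p)$ is a single point, which gives Assumption 2.2(i). Since the $g^j$ are $C^2$, (2.5b) holds for large $K$. Since $\nabla H$ is locally Lipschitz, there are constants $L_1,L_2$ such that

$$E\ge c|u'-u|^2-L_1|x'-x|\big(|x'-x|+|u'-u|\big)\ge\frac c2|u'-u|^2-L_2|x'-x|^2.$$

Together with the Lipschitz continuity of $h$, this gives (2.5a) for large $K$.

Near a regular time, $x^*=\bar x$ by Definition 2.1. Since $E=0$ a.e. by Lemma 2.1, (4.3) gives $u^*=\bar u$ a.e. The result follows from Theorem 3.1. □

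When $h$ is affine in $u$, condition (4.3) holds in two common situations. In the first, $U$ is convex, $\lambda_0=1$, and $\ell$ is uniformly strongly convex in $u$. In the second, $U$ is a Euclidean ball, $\ell$ does not depend on $u$, and $\partial H/\partial u$ does not vanish on $\Gamma$.

Our last class is in general neither convex nor covered by (4.3). Let $x=(\xi,y)$, with $y=(y_1,\dots,y_k)$ and $y_i\in\mathbb R^m$, and let

$$\dot\xi=\psi(t,\xi,y_1),\qquad\dot y_i=y_{i+1}\ \ (i<k),\qquad\dot y_k=u,\qquad\ell=\ell(t,\xi,y_1).\tag{4.4}$$

This describes a nonlinear plant whose input $y_1$ has a constrained $k$th derivative. The Hamiltonian is affine in $u$, and the control may have singular arcs. The hypothesis on $\partial^2H/\partial y_1^2$ below is the strict generalized Legendre-Clebsch condition for (4.4).

**Theorem 4.3.** Suppose that (4.4) holds with $\psi,\ell$ of class $C^2$, and that $U$ is convex. Suppose that $g^j=g^j_1(t,\xi)+g^j_2(t,y)$, with both terms $C^2$ and $g_2^j(t,\cdot)$ convex. If $\partial^2H/\partial y_1^2$ is positive definite on $\Gamma$, then $x^*$ and $u^*$ are countably analytic.

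**Proof.** Let $Cx\triangleq\xi$. The sets $U^*$ are convex and $h$ is affine in $u$, so Assumption 2.2(i) holds. The form of the $g^j$ gives (2.5b) for large $K$.

The terms of $H$ which are linear in $y_2,\dots,y_k$ do not contribute to $E$, and the term in $u$ contributes a nonnegative amount. By Taylor's formula and the compactness of $\Gamma$, for small $\rho$ there are $c,L_1,L_2>0$ such that

$$E\ge2c|y_1'-y_1|^2-L_1|\xi'-\xi|\big(|\xi'-\xi|+|y_1'-y_1|\big)\ge c|y_1'-y_1|^2-L_2|\xi'-\xi|^2.\tag{4.5}$$

Since $Ch=\psi$ is locally Lipschitz in $(\xi,y_1)$, (2.5a) holds for large $K$.

Near a regular time, $\xi^*=\bar\xi$ and $E=0$ a.e. By (4.5), $y_1^*=\bar y_1$. Differentiation gives $y^*=\bar y$ and $u^*=\bar u$ a.e. The result follows from Theorem 3.1. □

## 5. Examples

**Example 5.1.** Each step of the method in [Pol.1] computes a center from a problem of the form

$$\min_{u(t)\in U}\ \frac1{c_0-f^0(x(1))}+\sum_j\int_0^1\frac{dt}{c-g^j(x(t))},\tag{5.1}$$

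taken over the trajectories for which all denominators are positive. Suppose that the dynamics are as in (4.1), that $U$ is compact, convex and definable, and that $f^0$ and the $g^j$ are convex and analytic on $\mathbb R^n$. Suppose also that $X\triangleq\{x\mid g^j(x)<c\ \ \forall j\}$ is bounded.

The integrand is convex and analytic on $X$, and it tends to infinity at the boundary. If it were affine on a segment, it would be affine on the whole chord of $X$ containing that segment, which is impossible. Hence it is strictly convex. A minimizer of (5.1) has no active state or end-point constraint, so $\lambda_0=1$. By Theorem 4.1(b), with $\Omega=\mathbb R\times X$ and $r=0$, its trajectory is analytic outside a closed set of depth at most $2^{2n+2}$. This bound is independent of the control set and of the number of barrier terms.

**Example 5.2.** Consider the tracking problem

$$\min\Big\{\int_0^1|y(t)-y_d(t)|^2dt\ \Big|\ y^{(k)}=u\in U\Big\},\tag{5.2}$$

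with a given initial state, an analytic target $y_d$, and any compact convex definable set $U$. Add any finite number of analytic convex constraints on $(y,\dots,y^{(k-1)})$, keeping the problem strictly feasible. Theorem 4.3 applies, with the component $\xi$ absent. This class contains Fuller's problem (1.1), so "countable" cannot be replaced by "finite".

**Example 5.3.** Subanalyticity cannot be replaced by smoothness. Let $\phi:\mathbb R\to[0,1]$ be a $C^\infty$ function whose zero set is a Cantor set in $(0,1)$. The strictly convex problem of minimizing $\int_0^1(u-\phi(t))^2dt$, with $\dot x=u$ and $U=[0,1]$, has the solution $u=\phi$. This control is not analytic near any point of the Cantor set.

## 6. Conclusion

We have shown that an extremal of a subanalytic problem satisfying Assumption 2.2 is locally equivalent to an analytic extremal outside a countable set of finite depth. For the problems of Section 4, this makes the trajectory analytic outside such a set, and makes the junction times countable. The proof allows curved control sets, time-varying data and dependent state constraints.

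Three questions remain open here. For convex problems outside the three cases of Theorem 4.1, we obtain local equivalence to an analytic extremal, but we have not proved that some optimal control is countably analytic. We have no reason to believe that the exponential bound on the depth is sharp. Finally, our argument gives no rate at which the switching times accumulate, and hence no error estimate for a discretization.
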